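# Factorially Many Strata: The Cost of Stratifying ELI Ontologies with NL Data Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arpasi, Bednarczyk and Ortiz recently rewrote stratified $\mathcal{ELI}$ ontologies into nested two-way regular path queries, using one level of nesting per stratum. We ask what it costs to extend such rewritings to all $\mathcal{ELI}^\bot$ TBoxes that admit them. We consider TBoxes in normal form and require a rewriting of every instance query, correct on all consistent ABoxes, with no restriction on the data signature. We construct rewritable TBoxes with $O(m)$ axioms for which one query needs nesting depth $(m-1)!$, and more than $(m-1)!$ variables in linear Datalog. The cost is nevertheless only singly exponential: a rewritable TBox with $n$ concept names has rewritings of depth at most $4^{n(n+1)}$ and of single-exponential size. Without inverse roles, the worst-case depth is $2^{\Theta(n)}$. The upper bounds rest on a criterion for rewritability that is ExpTime-complete to test and whose failure implies PTime-hardness.

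## 1. Introduction

Graph query languages can express reachability and are evaluated in NL. This makes them natural targets for rewriting ontologies that lie beyond DL-Lite. Arpasi, Bednarczyk and Ortiz [1] arrange the symbols of an $\mathcal{ELI}^\bot$ TBox in strata and require one conjunct of each conjunction to come from a lower stratum. They rewrite instance queries into nested two-way regular path queries (N2RPQs), whose nesting depth is the height of the queried name. Carral, Gruson and Manière [7] give a related sufficient condition for Horn-$\mathcal{ALCHI}$.

These conditions are syntactic. A TBox may violate them and still be rewritable, because its other axioms make the offending recursion redundant. In a stratified TBox, the depth is at most linear in the size. If the same held for all rewritable TBoxes, one could hope to cover them by a more liberal condition with similar rewritings.

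The closest earlier results are the following. Lutz and Sabellek [11] prove that every ontology-mediated conjunctive query over $\mathcal{EL}$ is either rewritable into linear Datalog or PTime-hard, and that no constant bounds the arity needed. Their classification does not cover inverse roles. Carvalho, Dalmau and Krokhin [8] relate monadic Datalog, stratified by non-linearity, to tree obstructions of bounded pathwidth. We know of no earlier super-exponential lower bound on the depth, and of no single-exponential upper bound in the presence of inverse roles.

In this paper, we give both. Rewritable $\mathcal{ELI}^\bot$ TBoxes with $n$ concept names can require depth $2^{\Omega(n\log n)}$, whatever rewriting method is used. Depth $2^{O(n^2)}$ always suffices. For $\mathcal{EL}^\bot$, the answer is $2^{\Theta(n)}$, so inverse roles strictly increase the cost. As in [1], a TBox counts as rewritable when all its instance queries are, over ABoxes that may use all its symbols. Our upper bounds depend on this convention. The gap between the exponents $n\log n$ and $n^2$ remains open.

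Several tools come from constraint satisfaction, through the connection described in [5]. Our lower bound adapts relations of Barto and Draganov [3], who simplified a construction of Zhuk [13] forcing near-unanimity polymorphisms of large arity. Their values form a chain. We replace it by a Boolean lattice, which yields the factorial, and encode the resulting exponentially many relations in linearly many axioms. Our upper bound uses absorbing operations, which Barto, Kozik and Willard [4] used to bound pathwidth under near unanimity. The hardness proof is a Horn gadget in the style of Larose and Tesson [10].

## 2. Preliminaries

**DLs and KBs.** An $\mathcal{ELI}^\bot$ TBox $\mathcal T$ is always in *normal form*. Its axioms have the shapes
$$A\sqsubseteq B,\qquad A\sqcap B\sqsubseteq C,\qquad A\sqsubseteq\exists s.B,\qquad \exists s.A\sqsubseteq B,$$
where $A,B,C$ are concept names, $\top$ or $\bot$, and $s$ is a role name $r$ or its inverse $\bar r$. An $\mathcal{EL}^\bot$ TBox has no inverses. We write $n\ge1$ for the number of concept names of $\mathcal T$. ABoxes contain assertions $A(a)$, $\top(a)$ and $r(a,b)$ over the symbols of $\mathcal T$. We identify $\bar r(b,a)$ with $r(a,b)$.

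**Automata and queries.** An automaton of *depth* $0$ is an NFA that walks along roles and their inverses and may test concept names. An automaton of depth $k+1$ may also test whether an automaton of depth at most $k$ accepts from the current individual. These automata define the N2RPQs. In their size, each subautomaton is counted once.

A *rewriting* of $B$ is an automaton such that, for every ABox $\mathcal A$ consistent with $\mathcal T$, it accepts from $a$ iff $(\mathcal A,\mathcal T)\models B(a)$. Linear Datalog rewritings are defined likewise. The TBox is *rewritable* if each of its concept names has a rewriting by an automaton. Since an automaton cannot see an inconsistency in another connected component, we detect inconsistency by a separate query.

Consider a TBox without $\bot$ and without axioms $A\sqsubseteq\exists s.B$. We call it *stratified of height $h$* if its concept names can be given levels $0,\dots,h$ so that:

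- no name on the left of an axiom has a higher level than the name on the right;
- in each conjunction, at least one name has a strictly lower level than the name on the right.

This relaxes [1, Def. 3.1] in one respect: we allow $\exists s.A\sqsubseteq B$ for distinct $A,B$ of the same level. Reading the axioms backwards gives rewritings of depth at most $h$. Hence lower bounds on depth are lower bounds on height. They transfer to the logic of [1] through the rewriting given there. (We read the condition of [1] on $\exists s.\top\sqsubseteq B$ as requiring that $s$ is not above $B$. None of our proofs uses that rewriting.)

**Types and solutions.** A *type* is the set of concept names satisfied by some element of some model of $\mathcal T$. By convention, every type contains $\top$ and none contains $\bot$. Let $R_s$ consist of the pairs of types $(t,t')$ such that:

- if $\exists s.A\sqsubseteq B$ is in $\mathcal T$ and $A\in t'$, then $B\in t$;
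- if $\exists\bar s.A\sqsubseteq B$ is in $\mathcal T$ and $A\in t$, then $B\in t'$.

Models are closed under products, so types are closed under intersection. The same holds componentwise for each $R_s$.

A *solution* of $\mathcal A$ is a map $\mu$ from individuals to types with $A\in\mu(a)$ for all $A(a)\in\mathcal A$ and $(\mu(a),\mu(b))\in R_s$ for all $s(a,b)\in\mathcal A$. Every model yields a solution. Conversely, a solution yields a model: take a disjoint union of models realising its types and add the role assertions. Thus $\mathcal A$ is consistent iff it has a solution. In that case it has a least solution $\lambda_{\mathcal A}$, and $(\mathcal A,\mathcal T)\models B(a)$ iff $B\in\lambda_{\mathcal A}(a)$.

**Trees.** A *tree over $\mathcal A$ at $a$* is a finite rooted tree $\Theta$ with a map $\pi$ from nodes to individuals that sends the root to $a$. Each edge $(v,w)$ is labelled with a role $s$ such that $s(\pi v,\pi w)\in\mathcal A$. We view $\Theta$ as an ABox in which $v$ carries all concept assertions of $\pi v$. Solutions of $\mathcal A$ pull back to $\Theta$, and trees over $\Theta$ are trees over $\mathcal A$.

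The *Strahler number* $\mathrm{st}(\Theta)$ of a single node is $0$. Otherwise it is the maximum Strahler number of a child subtree, plus one if this maximum is attained at least twice. We use three elementary facts.

- **(S1)** Attaching any number of subtrees of Strahler number at most $k$ to the nodes of a tree increases its Strahler number by at most $k+1$.
- **(S2)** Changing the root increases the Strahler number by at most one.
- **(S3)** $\Theta$ has a path decomposition with bags of size at most $\mathrm{st}(\Theta)+2$.

Fact (S1) follows by induction on the tree. For (S2), apply (S1) to the path between the two roots. For (S3), follow children of maximal Strahler number from the root, and recurse on the subtrees hanging off this path.

Let $\mathcal A$ be consistent. A tree at $a$ is *complete* if its least solution gives the root the type $\lambda_{\mathcal A}(a)$. The *rank* of $\mathcal A$ is the least $k$ such that every individual has a complete tree of Strahler number at most $k$.

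## 3. Tame TBoxes and the Main Results

We first introduce the criterion for rewritability.

**Definition 3.1.** A $k$-ary *operation* $f$ assigns a type $f(x;y_1,\dots,y_k)$ to all types $x,y_1,\dots,y_k$ with every $y_i\subseteq x$, such that:

- $y_1\cap\dots\cap y_k\subseteq f(x;\vec y)\subseteq x$;
- if $(x,x')$ and all $(y_i,y_i')$ are in $R_s$, then so is $(f(x;\vec y),f(x';\vec y\,'))$. ◀

The projections and the map $(x;\vec y)\mapsto x$ are operations. Operations are closed under intersection, and under composition with a common first argument. If $\mu_1,\dots,\mu_k\subseteq\nu$ are solutions of an ABox, then $f(\nu;\mu_1,\dots,\mu_k)$, applied pointwise, is again a solution.

**Definition 3.2.** Let $P$ be a set of pairs $(x,y)$ of types with $y\subsetneq x$. It is *closed* if, for every $(x,y)\in P$ and every unary operation $e$, either $e(x;y)=x$ or $(x,e(x;y))\in P$.

The TBox is *tame* if for every non-empty closed $P$ there is a binary operation $j$ such that:

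- $j(x;x,y)\ne y$ and $j(x;y,x)\neq y$ for all $(x,y)\in P$;
- $j(x;u,u)=u$ for some $(x,u)\in P$. ◀

For example, $\{\exists r.A\sqsubseteq A\}$ is tame, as witnessed by $j(x;y,z)=y\cup z$. In general, $j$ is a weak substitute for union that may depend on $P$.

Our main result is the following lower bound.

**Theorem 3.3.** For every $m\ge3$, there are a rewritable $\mathcal{ELI}^\bot$ TBox $\mathcal T_m$ with $O(m)$ axioms and a concept name $B$ such that:

- every rewriting of $B$ has depth at least $(m-1)!$;
- every linear Datalog rewriting of $B$ has a rule with more than $(m-1)!$ variables.

For $\mathcal{EL}^\bot$, the same holds with $2^m-1$ in place of $(m-1)!$. ◀

The next two theorems show that this is optimal up to a polynomial in the exponent, and for $\mathcal{EL}^\bot$ up to a constant factor in the exponent.

**Theorem 3.4.** Let $\mathcal T$ be tame. Put $d=4^{n(n+1)}$, or $d=6^{n+1}$ if $\mathcal T$ is in $\mathcal{EL}^\bot$. Every concept name has a rewriting of depth at most $d$ and size $|\mathcal T|\cdot2^{O(n^2)}$. Its answers are also given by a stratified TBox of height at most $d+1$ within the same size bound, using fresh concept names. Both are computable in exponential time, and instance checking for $\mathcal T$ is in NL in data complexity. ◀

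**Theorem 3.5.** If $\mathcal T$ is not tame, then some concept name has no rewriting, not even in linear Datalog, and instance checking for it is PTime-hard in data complexity. Thus $\mathcal T$ is rewritable iff it is tame. Deciding this is ExpTime-complete. ◀

The three theorems are proved in Sections 4, 5 and 6, respectively. Section 5 does not depend on Section 4.

## 4. The Lower Bound

We first isolate a configuration that defeats shallow rewritings. Let $W$ be the set of words over $\{1,2,3\}$ of length at most $K$. Words of length $K$ are *leaves*.

**Definition 4.1.** A *$K$-obstacle* for $B$ consists of:

- a consistent ABox $\mathcal A$ and an individual $a$ with $(\mathcal A,\mathcal T)\models B(a)$;
- sets $U_w$ of individuals, for $w\in W$, where $U_{w1},U_{w2},U_{w3}$ are disjoint subsets of $U_w$;
- for each leaf $v$, a map $\beta_v$ from individuals to types.

We require two conditions.

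- **(O1)** $\beta_v$ satisfies every assertion that mentions no individual of $U_v$, and $B\notin\beta_v(a)$.
- **(O2)** If the leaves $v,v'$ extend $w$, then $\beta_v$ and $\beta_{v'}$ agree outside $U_w$. If moreover neither extends $wk$, they agree on $U_{wk}$. ◀

**Lemma 4.2.** If $B$ has a $K$-obstacle, then every rewriting of $B$ has depth at least $K-1$, and every linear Datalog rewriting has a rule with more than $K$ variables. ◀

*Proof.* We adapt the classical pathwidth argument for ternary trees. Let $\pi$ be a homomorphism from an ABox $\mathcal B$ to $\mathcal A$, and fix a path decomposition of $\mathcal B$. We prove the following by induction on $h$.

> If $|w|=K-h$ and each bag has at most $h$ members mapped into $U_w$, then $\mathcal B$ has a solution in which each $b$ has the type $\beta_v(\pi b)$ for some leaf $v$ extending $w$.

For $h=0$, take $\beta_w\circ\pi$. For $h>0$, call a bag *$k$-full* if $h$ of its members are mapped into $U_{wk}$. Its other members are then mapped outside $U_w$. Cut the decomposition at all full bags, so that consecutive segments share one full bag.

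Only the two end bags of a segment can be full. So there is a $k$ such that no bag of the segment is $k$-full. The inductive hypothesis for $wk$ gives a solution for the assertions covered by that segment. On a shared $k'$-full bag, both adjacent solutions use leaves that extend $w$ but not $wk'$. They agree there by (O2). Hence the solutions of the segments combine.

Now consider a rewriting of depth at most $K-2$. An accepting run from $a$, together with its nested runs, unfolds into a tree over $\mathcal A$. By (S1) and (S3), this tree has a path decomposition with bags of size at most $K$. The tree is consistent and the automaton accepts from its root, so $B$ is entailed there. This contradicts the claim for the empty word and (O1).

Likewise, a linear Datalog derivation with at most $K$ variables per rule unfolds into an ABox with such a decomposition, on which the program still derives the answer [9]. ∎

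**The TBox $\mathcal T_m$.** Each individual acts as a conjunction gate with three inputs. It has four *registers*, numbered $0$ to $3$. Register $k$ consists of the concept names $X^k_0,\dots,X^k_m$, and its value in a type $t$ is $t^k=\{i: X^k_i\in t\}$. Register $0$ is the output, and bit $0$ means "true". We compare values $c$ by the numbers $\sum_{i\in c}2^i$. This order extends inclusion.

For $1\le i\le m$, there are four *labels* $L_i^\kappa$ with $\kappa\in\{\mathsf{in},\mathsf{out},\mathsf{up},\mathsf{down}\}$. The TBox declares labels with the same $i$ pairwise disjoint. A set of labels is *valid* if it has one label for each $i$ and, read from $i=m$ down to $1$, spells a word in
$$(\mathsf{in}|\mathsf{out})^*\ \mathsf{up}\ (\mathsf{in}|\mathsf{out})^*\ \mathsf{down}\ (\mathsf{in}|\mathsf{out})^*.$$
It then describes the *gate* $(\tau,\sigma)$. Here $\tau$ consists of $0$ and the positions labelled $\mathsf{in}$ or $\mathsf{down}$, and $\sigma$ consists of $0$ and the positions labelled $\mathsf{in}$ or $\mathsf{up}$. Note that $\tau<\sigma$ and that neither set contains the other.

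Fix a three-state automaton for this language, with initial state $q_0$ and final state $q_f$. A *checker from $Y$ to $Z$* uses names $N_{i,q}$, all fresh except for $N_{m,q_0}=Y$. It has an axiom $N_{i,q}\sqcap L_i^\kappa\sqsubseteq N_{i-1,q'}$ for each transition $(q,\kappa,q')$ and each $i\geq1$, and the axiom $N_{0,q_f}\sqsubseteq Z$.

Besides disjointness, $\mathcal T_m$ has the following axioms, for $k\in\{1,2,3\}$ and all applicable $i$.

- **(A1)** $\exists r_k.X^0_i\sqsubseteq X^k_i$ and $\exists\bar r_k.X^k_i\sqsubseteq X^0_i$.
- **(A2)** $X^k_0\sqcap L_i^\kappa\sqsubseteq X^k_i$ for $\kappa\in\{\mathsf{in},\mathsf{up}\}$.
- **(A3)** $X^1_0\sqcap X^2_0\sqsubseteq F'$, $\ F'\sqcap X^3_0\sqsubseteq F$, and a checker from $F$ to $X^0_0$.
- **(A4)** $X^0_i\sqcap L_i^\kappa\sqsubseteq G$ for $\kappa\in\{\mathsf{out},\mathsf{up}\}$, $\ X^k_i\sqcap L_i^\kappa\sqsubseteq G$ for $\kappa\in\{\mathsf{out},\mathsf{down}\}$, and a checker from $G$ to $H$.
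- **(A5)** $H\sqsubseteq X^0_0$, $\ H\sqcap L_i^\kappa\sqsubseteq X^0_i$ for $\kappa\ne\mathsf{out}$, and $H\sqcap X^l_i\sqsubseteq X^{l'}_i$ for all registers $l,l'$.

These are $O(m)$ axioms. The types are the sets that respect disjointness and are closed under (A2)–(A5). By (A1), $R_{r_k}=\{(t,t'):t^k=t'^{\,0}\}$. A type $t$ whose labels describe $(\tau,\sigma)$ is of one of two kinds.

- It is *high* if $H\in t$. Then its four registers are equal and contain $\sigma\cup\tau$.
- It is *low* otherwise. Then $t^0\subseteq\tau$, and for $k\ge1$ we have $t^k\subseteq\sigma$, with equality if $0\in t^k$.

The recursion through (A3) violates stratification. The next lemma shows that (A4) and (A5) compensate for it, even when an ABox asserts auxiliary names.

**Lemma 4.3.** $\mathcal T_m$ is tame. ◀

*Proof.* Let $P$ be non-empty and closed. Suppose first that some $(x,u)\in P$ has $x^k=u^k$ for all $k$. Let $j(x;y,z)$ be the least type containing $y$, $z$ and the register names of $x$, for arbitrary arguments. It has the same registers as $x$, so $j$ is an operation. It returns $x$ when $y$ or $z$ is $x$, and it fixes the chosen $u$.

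So assume that every pair in $P$ differs in some register. Let $\theta$ be the largest value $x^k$ such that $y^k\ne x^k$ for some $(x,y)\in P$. Given types $y,z\subseteq x$, call register $k$ *raised* if
$$x^k<\theta,\qquad\text{or}\qquad x^k=\theta\ \text{ and }\ \theta\in\{y^k,z^k\}.$$
Put $t=y\cap z$. Let $j(x;y,z)$ be the least type containing $t$ and the names of $x$ in the raised registers.

*Claim: in $j(x;y,z)$, raised registers have the value $x^k$, and the others have the value $t^k$.*

The claim is clear if all registers are raised or none is. Otherwise, let $Z\subseteq x$ be obtained from $t$ by adding the names of $x$ in the raised registers, and closing under those axioms of (A3) and (A4) whose right-hand side is not a register name. We show that $Z$ is a type. Labels are never derived and $t$ is closed. So if a checker reaches its last name in $Z$ but not in $t$, then its first name is new and the labels of $t$ are valid. In that case $x$, $y$ and $z$ have the same labels as $t$.

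First, $H\notin Z$. If $H\in t$, then the four registers agree in each of $x,y,z$, so all or none are raised. If $H\in Z\setminus t$, then the labels describe a gate $(\tau,\sigma)$ and $x$ is high, with a common register value $c\supseteq\sigma\cup\tau$. Some register $k$ is raised and some is not, so $c=\theta$ and, say, $y^k=c$. Since $c$ is contained in neither $\sigma$ nor $\tau$, the type $y$ is high. But then all registers are raised. Thus $H\notin Z$, and (A5) holds in $Z$.

Next, (A2) holds because it concerns one register at a time and holds in both $x$ and $t$.

It remains to consider the last axiom of the checker in (A3). If its premise is in $t$, then so is $X^0_0$. If its premise is in $Z\setminus t$, then the labels describe a gate $(\tau,\sigma)$, and some raised register $k\ge1$ has $0\in x^k$. If $x$ were high, then $x^k\not\subseteq\sigma$, and (A4) would put $H$ into $Z$. So $x$ is low, and
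$$x^0\le\tau<\sigma=x^k\le\theta.$$
Hence register $0$ is raised. As $X^0_0\in x$, we get $X^0_0\in Z$. This proves the claim.

By the claim, register $k$ of $j(x;y,z)$ is a function of $x^k,y^k,z^k$, and this function is the same for all $k$. So $j$ preserves each $R_{r_k}$ and is an operation.

For $(x,y)\in P$, the choice of $\theta$ ensures that $j(x;x,y)$ and $j(x;y,x)$ have the registers of $x$. Hence both differ from $y$. Finally, take $(x,y)\in P$ with $y^k\ne x^k=\theta$, and put $u=j(x;y,y)$. Then $u^k=y^k$, so $(x,u)\in P$ by closure, and $j(x;u,u)=u$. ∎

**A long sequence of gates.** Let $0\in S\subseteq\{0,\dots,m\}$. Let $d_1>\dots>d_p$ be the non-zero elements of $S$, and put $S_h=S\setminus\{d_h\}$. Each $(S_{h-1},S_h)$ is a gate. Define a sequence of gates by
$$\omega(S)=(S_1,S_2)\,\omega(S_2)\ \ (S_2,S_3)\,\omega(S_3)\ \cdots\ (S_{p-1},S_p)\,\omega(S_p).$$
It is empty for $p\le1$. Its length satisfies $\ell_p=(p-1)(1+\ell_{p-1})$, so $\ell_p>(p-1)!$ for $p\ge3$.

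A value $c$ *passes* a gate $(\tau,\sigma)$ with result $\sigma$ if $c\subseteq\tau$, and with result $c$ if $c\supseteq\sigma\cup\tau$. It passes a sequence if the successive results pass the successive gates.

**Lemma 4.4.** For every gate $(\tau,\sigma)$ occurring in $\omega(S)$, the value $\sigma$ passes the rest of $\omega(S)$, with a result contained in $S$. ◀

*Proof.* All gates of $\omega(S')$ consist of subsets of $S'$, so $S'$ passes $\omega(S')$ unchanged. Suppose our gate lies in the block $(S_{h-1},S_h)\,\omega(S_h)$. By this observation or by induction, $\sigma$ passes the rest of the block with a result contained in $S_h$. That result passes $(S_h,S_{h+1})$ and becomes $S_{h+1}$, which passes $\omega(S_{h+1})$ unchanged. Continue in the same way through the remaining blocks. ∎

*Proof of Theorem 3.3.* By Lemma 4.3 and Theorem 3.4, $\mathcal T_m$ is rewritable. Let $\omega(\{0,\dots,m\})=g_1\cdots g_K$, so that $K>(m-1)!$. We build a $K$-obstacle for $X^0_0$.

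The individuals are the words in $W$. Each non-leaf $w$ carries the labels of $g_{|w|+1}$ and the assertions $r_k(w,wk)$. Each leaf carries $X^0_0$. This ABox is consistent, since giving each individual its labels and all non-label names is a solution. By (A1) and (A3), it entails $X^0_0$ at the root. Let $U_w$ be the set of words extending $w$.

Given a leaf $v$, assign outputs as follows.

- Every prefix of $v$ has output $\emptyset$.
- If $w$ is a proper prefix of $v$ with gate $(\tau,\sigma)$, and $wk$ is not a prefix of $v$, then $wk$ has output $\sigma$.
- If $w$ is not a prefix of $v$, then its children have as output the result of passing the output of $w$ through the gate of $w$.

Lemma 4.4 shows that this is well defined. Register $k$ of $w$ receives the output of $wk$, and the input registers of leaves are empty. Let $\beta_v(w)$ be the least type containing these register values and the labels of $w$.

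At a gate $(\tau,\sigma)$, the registers have one of three forms:

- output $\emptyset$, with one input $\emptyset$ and two inputs $\sigma$;
- an output $c$ with $0\in c\subseteq\tau$, and three inputs $\sigma$;
- four equal values containing $\sigma\cup\tau$.

In each case, and also at the leaves, the axioms add no register name. So $\beta_v$ satisfies all assertions except $X^0_0(v)$, and (O1) holds. An output depends only on whether and where its word branches off from $v$, which gives (O2). Lemma 4.2 now yields the bounds for $\mathcal T_m$.

For $\mathcal{EL}^\bot$, we use a standard binary counter (cf. [6]). Take disjoint labels $B_i^0,B_i^1$ for $1\le i\le m$. An individual *carries a number* if it has a label for each $i$. The axioms are $\exists r_k.C\sqsubseteq C_k$, a checker that derives $C$ from $C_1\sqcap C_2\sqcap C_3$ at individuals carrying a number, and
$$\exists r_k.B_i^b\sqsubseteq D_i^b,\quad \top\sqsubseteq M_m,\quad M_i\sqcap B_i^b\sqcap D_i^b\sqsubseteq M_{i-1},\quad M_i\sqcap B_i^0\sqcap D_i^1\sqsubseteq\bot,\quad M_0\sqsubseteq\bot.$$
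Ternary conjunctions are split using fresh names.

In a consistent ABox, numbers strictly decrease along edges. The only recursion is through $C$, and $C$ at an individual depends on its successors only if the individual carries a number. So the forward unravelling of height $2^m+1$ is a complete tree. Ranks are therefore bounded, and the TBox is rewritable by Lemma 5.4 below.

Take the ternary tree with $K=2^m$. Give each non-leaf $w$ the number $K-1-|w|$, and assert $C$ at the leaves. With $U_w$ as before, and $\beta_v$ the least solution after deleting $C(v)$, this is a $K$-obstacle for $C$. ∎

## 5. The Upper Bound

We bound the ranks of consistent ABoxes and then turn this bound into a rewriting. The first lemma holds for every TBox.

**Lemma 5.1.** Suppose every tree over $\mathcal A$ of Strahler number at most $k+1$ is consistent and has rank at most $k$. Then $\mathcal A$ is consistent and has rank at most $k$. ◀

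*Proof.* Let $S(a)$ be the set of root types in the least solutions of trees at $a$ of Strahler number at most $k$. By assumption, if $\mathrm{st}(\Theta)\le k+1$, then $\lambda_\Theta(v)\in S(\pi v)$ for every node $v$.

Gluing two trees at their roots shows that any two members of $S(a)$ are contained in a third. So $S(a)$ has a greatest element $\rho(a)$, attained by some tree $\Theta_a$.

For $s(a,b)\in\mathcal A$, attach $\Theta_b$ below the root of $\Theta_a$ by an $s$-edge. In the least solution of the resulting tree, the two roots have types that contain $\rho(a)$ and $\rho(b)$ and belong to $S(a)$ and $S(b)$. So these types equal $\rho(a)$ and $\rho(b)$, and $(\rho(a),\rho(b))\in R_s$. Thus $\rho$ is a solution. Since solutions pull back to each $\Theta_a$, it is the least one. ∎

The next lemma is the core of the argument. Suppose that the individuals can be completed one after another by shallow trees. Substituting these trees into each other may produce an unbounded Strahler number. Tameness allows us to skip most of the substitutions.

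**Lemma 5.2.** Let $\mathcal T$ be tame, and let $\mathcal A$ be consistent with least solution $\lambda$ and individuals $b_1,b_2,\dots$. For each $i$, let $G_i$ be a tree at $b_i$ with $\mathrm{st}(G_i)\le g$. Call its nodes mapped to $b_1,\dots,b_{i-1}$ *seeds*. Suppose that every solution of $G_i$ that contains $\lambda(\pi v)$ at each seed $v$ contains $\lambda(b_i)$ at the root. Then $\mathcal A$ has rank at most $3^n(g+2^n)$. ◀

*Proof.* Throughout, we consider only solutions $\mu\subseteq\lambda\circ\pi$ of trees over $\mathcal A$. A node $v$ is *finished* in $\mu$ if $\mu(v)=\lambda(\pi v)$. Put $\ell=2^n$.

We maintain a tree $\Theta_a$ at each individual $a$, initially a single node. Let $P$ be the set of pairs $(\lambda(a),y)$, over all $a$, such that $y\ne\lambda(a)$ is the root type of a solution of $\Theta_a$. Operations preserve solutions, so $P$ is closed. If $P$ is empty, all $\Theta_a$ are complete.

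Suppose $P$ is non-empty and all $\Theta_a$ have Strahler number at most $k$. We construct new trees of Strahler number at most $k+g+\ell$ for which $P$ is strictly smaller. As $|P|\le3^n$, this proves the lemma.

Take $j$ and $(x,u)\in P$ from Definition 3.2. Compose $j$ with itself along a complete binary tree of height $n$, obtaining an $\ell$-ary operation $f$. Then $f(x;u,\dots,u)=u$. Moreover,
$$f(x';x',\dots,x',y,x',\dots,x')=x'\qquad\text{for all }(x',y)\in P,\tag{1}$$
wherever $y$ is placed. Indeed, each of the $n$ applications of $j$ above $y$ adds a concept name until $x'$ is reached, and closure keeps the intermediate pairs in $P$.

**The construction.** For each $a$ with $\lambda(a)=x$, we extend $\Theta_a$ to a tree that excludes $u$ at the root. During the construction, some nodes are *open*, and each open node $v$ is the root of a copy of the old tree $\Theta_{\pi v}$. We maintain the following invariant.

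> No solution has root type $u$ and all open nodes finished.

Initially only the root is open, and the invariant holds because $u\ne x$. As long as there is an open node, we perform a round consisting of two steps.

*Expansion.* Choose an open node $v$, say with $\pi v=b_i$. Glue a fresh copy of $G_i$ at $v$, and a fresh copy of $\Theta_{\pi v'}$ at each of its seeds $v'$. Close $v$ and open these seeds. If the seeds are finished, so is $v$. Hence the invariant is preserved.

*Pruning.* Close open nodes, while preserving the invariant, until fewer than $\ell$ remain. To see that this is possible, suppose $v_1,\dots,v_\ell$ are open and none of them can be closed. For each $i$, there is then a solution $\mu_i$ with root type $u$ in which all open nodes other than $v_i$ are finished. Because of the copy of $\Theta_{\pi v_i}$, either $v_i$ is finished in $\mu_i$ or $(\lambda(\pi v_i),\mu_i(v_i))\in P$. By (1), the solution $f(\lambda\circ\pi;\mu_1,\dots,\mu_\ell)$ has all open nodes finished. Its root type is $u$, a contradiction.

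Each round replaces an open node by finitely many nodes mapped to earlier individuals, so the construction terminates. The final tree contains the old $\Theta_a$ and has no solution with root type $u$. Thus $P$ loses $(x,u)$ and gains nothing.

**The Strahler number.** Let $\Sigma$ be the union of the paths from the root to all expanded nodes, and let $\Sigma_v$ be its subtree at $v$. At a moment between rounds, call a node *live* if it is open and will later be expanded. We show by induction on $h\geq1$ that if $\Sigma_v$ never has more than $h$ live nodes, then $\mathrm{st}(\Sigma_v)\le h-1$.

Let $z$ be the last node of $\Sigma_v$ to be expanded. It arises from a sequence of expansions at nodes on the path from the root to $z$. From the creation of $v$ until the expansion of $z$, one node of this sequence is live and lies between $v$ and $z$, endpoints included. So each subtree of $\Sigma_v$ hanging off this path never has more than $h-1$ live nodes. For $h=1$ there is no such subtree, since every leaf of $\Sigma$ is live at some moment. For $h>1$, the inductive hypothesis and (S1) give the bound.

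Hence $\mathrm{st}(\Sigma)\le\ell-2$. A subtree hanging off $\Sigma$ contains no expanded node. It lies within one old tree, or within one $G_i$ with old trees attached, so its Strahler number is at most $g+k+1$. By (S1), the final tree has Strahler number at most $k+g+\ell$. ∎

It remains to supply the trees $G_i$.

**Lemma 5.3.** If $\mathcal T$ is tame, every consistent ABox has rank at most $4^{n(n+1)}-2$. If $\mathcal T$ is moreover in $\mathcal{EL}^\bot$, the rank is at most $6^{n+1}-2$. ◀

*Proof.* The *gap* of a consistent ABox is the largest number of names that are entailed but not asserted at a single individual. Define
$$D(0)=0,\qquad D(\gamma)=3^n\bigl(D(\gamma-1)+2+2^n\bigr).$$
We show by induction that gap at most $\gamma$ implies rank at most $D(\gamma)$. For $\gamma=0$, single nodes are complete trees.

Let $\mathcal A$ have gap at most $\gamma>0$ and least solution $\lambda$. Suppose $b_1,\dots,b_{i-1}$ have been chosen and some individual remains. Obtain $\mathcal A'$ by asserting all of $\lambda(b_h)$ at each chosen $b_h$. Its least solution is still $\lambda$.

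We claim that some tree $\Theta$ over $\mathcal A'$ with $\mathrm{st}(\Theta)\le D(\gamma-1)+1$ has a node $v$ such that $\pi v$ is not yet chosen and $\lambda_\Theta(v)=\lambda(\pi v)$. If not, all trees within this bound have gap at most $\gamma-1$, and hence rank at most $D(\gamma-1)$. Lemma 5.1 then gives a complete tree within the bound at every individual of $\mathcal A'$, which is a contradiction.

Put $b_i=\pi v$. Let $G_i$ be $\Theta$, rerooted at $v$ and stripped of the added assertions. By (S2), Lemma 5.2 applies with $g=D(\gamma-1)+2$. This completes the induction.

With $c=2^n+2\le4^n$, we have $D(\gamma)+c\le4^n(D(\gamma-1)+c)$. Thus $D(n)+2\le4^{n(n+1)}$.

Now let $\mathcal T$ be in $\mathcal{EL}^\bot$. The least type of an individual is then determined by its assertions and the least types of its successors. So a sufficiently deep forward unravelling $\Theta$ at $a$ is complete. List the nodes of $\Theta$ with children before parents, and let $G_i$ consist of the $i$-th node and its children. Lemma 5.2, applied to the ABox $\Theta$ with $g=1$, bounds its rank by $3^n(1+2^n)\le 6^{n+1}-2$. ∎

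Finally, we construct the rewriting. Tracking sets of types would cost a second exponential. We instead record the order in which names are derived, much like the transfer sequences of [6].

**Lemma 5.4.** Let $\mathcal T$ be any TBox for which every consistent ABox has rank at most $d-2$. Then every concept name has a rewriting of depth at most $d$ and size $|\mathcal T|\cdot d\cdot2^{O(n^2)}$. A further such automaton accepts from some individual iff the ABox is inconsistent. All these queries are expressed by one stratified TBox of height $d+1$ within the same size bound. ◀

*Proof.* A *summary* is a set of implications $\Gamma\to B$ with pairwise distinct right-hand sides, where $\Gamma$ is a set of concept names and $B$ is a concept name or $\bot$. There are at most $(2^n+1)^{n+1}$ summaries. Let $[p]$ be the set of types that satisfy all implications of $p$.

For each summary $p$ and $0\le k\le d$, take a fresh name $Y_{p,k}$ of level $k+1$. The original names have level $0$. For each concept name $B$, and for $B=\bot$, take a fresh name $B^*$ of level $d+1$. The axioms are:

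- **(a)** $\top\sqsubseteq Y_{\emptyset,k}$;
- **(b)** $Y_{p,k}\sqcap A\sqsubseteq Y_{q,k}$, if every type in $[p]$ containing $A$ is in $[q]$;
- **(c)** $\exists s.Y_{p,k}\sqsubseteq Y_{q,k}$, if $(t,t')\in R_s$ and $t'\in[p]$ imply $t\in[q]$;
- **(d)** $Y_{p,k}\sqcap Y_{p',k-1}\sqsubseteq Y_{q,k}$, if $[p]\cap[p']\subseteq[q]$;
- **(e)** $Y_{p,d}\sqsubseteq B^*$, if every type in $[p]$ contains $B$.

This TBox is stratified. Read backwards, it gives automata whose states are summaries: (a) accepts, (b) tests a name, (c) moves, and (d) makes a nested test. The automaton for $B^*$ has depth at most $d$.

*Soundness.* By induction on derivations, if $Y_{p,k}(a)$ is derived, then every solution gives $a$ a type in $[p]$. So $B^*(a)$ implies that $B(a)$ is entailed, and $\bot^*(a)$ implies inconsistency.

*Completeness.* If $\mathcal A$ is consistent and entails $B(a)$, take a complete tree $\Theta$ at $a$ with $\mathrm{st}(\Theta)\le d-2$. If $\mathcal A$ is inconsistent, Lemma 5.1 gives an inconsistent tree $\Theta$ with $\mathrm{st}(\Theta)\le d-1$.

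Saturate $\Theta$, starting from empty sets of names. Each step adds a new name, or $\bot$, to a node for one of three reasons:

1. it is asserted there;
2. it belongs to every type containing the names already present;
3. it follows by an axiom $\exists s.A\sqsubseteq B'$ from a neighbour.

The process ends with the least solution or stops when $\bot$ is added. In the latter case, reroot $\Theta$ at that node. In both cases, $\mathrm{st}(\Theta)\le d$.

For a step adding $B'$ at $v$, record $\Gamma\to B'$, where $\Gamma$ is the set present at $v$ just before the step. Let $p_{v,w}$ collect the steps of kind 3 at $v$ that use the child $w$. Let $p_v$ collect these for all children, together with the steps of kind 1 at $v$. Both are summaries.

Let $w$ be an $s$-child of $v$. We claim that $(t,t')\in R_s$ and $t'\in[p_w]$ imply $t\in[p_{v,w}]$. Take $\Gamma\to B'$ in $p_{v,w}$ with $\Gamma\subseteq t$. By induction along the saturation, every name added at $w$ before this step belongs to $t'$:

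- for steps recorded in $p_w$, because $t'\in[p_w]$;
- for steps of kind 2, because $t'$ is a type;
- for steps using the parent $v$, because the names then present at $v$ lie in $\Gamma\subseteq t$ and $(t,t')\in R_s$.

Hence $B'\in t$ by the definition of $R_s$, which proves the claim.

We now derive $Y_{p_v,k}(\pi v)$ bottom-up, where $k$ is the Strahler number of the subtree at $v$. By (a) and (d), the second index can always be increased. By the claim and (c), each child $w$ contributes $p_{v,w}$ at its own Strahler number. At most one child has Strahler number $k$. Start from its contribution, or from (a) if there is none. Add the other children by (d), and the steps of kind 1 by (b).

Every type in the set $[p_{\mathrm{root}}]$ contains everything added at the root, again by induction along the saturation. So (e) derives $B^*$ or $\bot^*$, as required. ∎

Theorem 3.4 follows from Lemmas 5.3 and 5.4. The types and the relations $R_s$ are computable in exponential time by type elimination, so the construction takes exponential time. The NL bound follows because fixed N2RPQs are evaluated in NL [12].

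## 6. TBoxes That Are Not Tame

Let $\mathcal P_k$ be the ABox whose individuals are the tuples $(x;y_1,\dots,y_k)$ of types with every $y_i\subseteq x$. Such a tuple carries the names in $\bigcap_i y_i$. Two tuples are joined by $r$ if they are componentwise in $R_r$. The $k$-ary operations are exactly the solutions of $\mathcal P_k$ that lie below the solution $(x;\vec y)\mapsto x$.

We view $\mathcal P_4$ as a gate with three ports, each a copy of $\mathcal P_1$:
$$\mathrm{in}_1(x;y)=(x;y,x,y,x),\qquad \mathrm{in}_2(x;y)=(x;x,y,x,y),\qquad \mathrm{out}(x;y)=(x;y,y,x,x).$$
For a unary operation $e$, let $g_e$ be the least solution of $\mathcal P_4$ that contains $e$ on both input ports. It exists and is an operation, since $(x;\vec y)\mapsto x$ is such a solution. Put $\Phi(e)=g_e\circ\mathrm{out}$.

The map $\Phi$ is monotone. Starting from $e_0(x;y)=x$, the sequence $e_{i+1}=\Phi(e_i)$ decreases and reaches a fixed point $e_*$ within $n3^n$ steps. Thus $e_*$ is computable in exponential time.

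**Lemma 6.1.** If $e_*(x;y)=y$ for all $(x;y)$, then $\mathcal T$ is tame. ◀

*Proof.* Let $P$ be non-empty and closed. Say that a unary operation $e$ *moves* $P$ if $e(x;y)\ne y$ for all $(x,y)\in P$. Then $e_0$ moves $P$ and $e_*$ does not. Choose $i$ such that $e_i$ moves $P$ and $e_{i+1}$ does not, and put $g=g_{e_i}$.

We suppress the first argument $x$ of operations. For all $(x,y)\in P$, both $g(y,x,y,x)$ and $g(x,y,x,y)$ differ from $y$. For some $(x,u)\in P$, we have $g(u,u,x,x)=u$.

Let $\delta(y)=g(y,y,y,y)$. If $\delta$ does not move $P$, then $j(y,z)=g(y,z,y,z)$ satisfies Definition 3.2.

Otherwise, closure gives $\delta^n(y)=x$ for all $(x,y)\in P$. Define
$$q_0(w,y)=y,\qquad q_{k+1}(w,y)=g\bigl(q_k(w,y),\,q_k(w,y),\,\delta^k(w),\,\delta^k(w)\bigr).$$
By induction, $q_k(y,y)=\delta^k(y)$ and $q_k(x,u)=u$. Put $q=q_n$, so that $q(y,y)=x$ whenever $(x,y)\in P$ or $y=x$. Let
$$j(y,z)=q\bigl(q(y,y\cap z),\,q(x,z)\bigr).$$
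For $(x,y)\in P$, we get $j(y,x)=q(x,x)=x$. By closure, we also get $j(x,y)=q(q(x,y),q(x,y))=x$. Finally, $j(u,u)=q(x,u)=u$. ∎

**Lemma 6.2.** If $B\in e_*(x_0;y_0)\setminus y_0$, then instance checking for $B$ is PTime-hard, and $B$ has a $K$-obstacle for every $K$. ◀

*Proof.* Consider a set of propositional facts and Horn clauses $p\wedge q\to z$. Take a copy of $\mathcal P_1$ for each variable and a copy of $\mathcal P_4$ for each clause. Identify the three ports of a clause with the copies for $p$, $q$ and $z$. On the copy for each fact, assert the names given by $e_*$. Since $\Phi(e_*)=e_*$, every solution contains $e_*$ on the copy for every derivable variable.

Conversely, take a truth assignment satisfying all clauses. Map $(x;y)$ to $x$ in the copies for true variables, and to $y$ in those for false ones. In the copy for a clause, map $(x;y_1,y_2,y_3,y_4)$ as follows.

| values of $p,q,z$ | 111 | 010 | 100 | 011 | 101 | 000 | 001 |
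|---|---|---|---|---|---|---|---|
| image | $x$ | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $y_1\cap y_2$ | $y_3\cap y_4$ |

These maps agree on identified individuals. They satisfy all assertions, except possibly those added for facts that the assignment makes false. Hence the ABox is consistent, and it entails $B$ at the copy of $(x_0;y_0)$ for $z$ iff $z$ is derivable. This is a logspace reduction from Horn entailment.

For the obstacle, use a fact $z_v$ for each leaf $v$. For each non-leaf $w$, use the clauses $z_{w1}\wedge z_{w2}\to z'_w$ and $z'_w\wedge z_{w3}\to z_w$. Let $U_w$ consist of the individuals in the copies indexed by extensions of $w$. We leave out the tuples $(x;x,\dots,x)$, which are shared between ports and always receive $x$.

Let $\beta_v$ come from the assignment that makes exactly the variables on the path from $z_v$ to the root false. Conditions (O1) and (O2) follow from the definition of the maps above. ∎

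*Proof of Theorem 3.5.* If $\mathcal T$ is not tame, Lemma 6.1 shows that Lemma 6.2 applies. Together with Lemma 4.2, this gives hardness and non-rewritability. By Theorem 3.4, it follows that $\mathcal T$ is rewritable iff it is tame iff $e_*(x;y)=y$ throughout. The last condition can be tested in exponential time.

For hardness, recall that subsumption in $\mathcal{ELI}$ is ExpTime-hard [2]. Hence so is satisfiability of a concept name $A$ with respect to an $\mathcal{ELI}^\bot$ TBox. Extend such a TBox by the following axioms, where $k\in\{1,2,3\}$ and all symbols other than $A$ are fresh:
$$\top\sqsubseteq\exists r_0.A,\qquad \exists r_k.C\sqsubseteq C_k,\qquad C_1\sqcap C_2\sqsubseteq C',\qquad C'\sqcap C_3\sqsubseteq C.$$
If $A$ is unsatisfiable, there are no types and the extended TBox is tame. Otherwise, the complete ternary trees with $C$ at the leaves give $K$-obstacles for all $K$, with $\beta_v$ the least solution after deleting $C(v)$. ∎

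## 7. Conclusions and Future Work

Stratification, with recursion through roles allowed inside a stratum, expresses the instance queries of every $\mathcal{ELI}^\bot$ TBox in normal form whose instance checking is not PTime-hard. It does so at single-exponential cost. This cost cannot be avoided by a better rewriting algorithm or by moving to linear Datalog: TBoxes with $O(m)$ axioms can need depth $(m-1)!$ and more than $(m-1)!$ variables.

Two questions remain. The first is whether the worst-case depth for $\mathcal{ELI}^\bot$ is $2^{\Theta(n\log n)}$. The exponent $n^2$ in our bound arises because Lemma 5.3 pays a factor $3^n$ at each of $n$ levels. The second concerns a single query over a restricted ABox signature. Our lower bounds apply to that setting, but our upper bounds do not, since they use the tractability of every concept name.

## References

[1] J. Arpasi, B. J. Bednarczyk, M. Ortiz. A Horn extension of DL-Lite with NL data complexity. DL 2026. arXiv:2605.13367.

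[2] F. Baader, S. Brandt, C. Lutz. Pushing the EL envelope further. OWLED 2008.

[3] L. Barto, O. Draganov. The minimal arity of near unanimity polymorphisms. arXiv:1712.01731.

[4] L. Barto, M. Kozik, R. Willard. Near unanimity constraints have bounded pathwidth duality. LICS 2012.

[5] M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. ACM Trans. Database Syst. 39(4), 2014.

[6] M. Bienvenu, C. Lutz, F. Wolter. First-order rewritability of atomic queries in Horn description logics. IJCAI 2013.

[7] D. Carral, C. Gruson, Q. Manière. A general sufficient condition for rewriting Horn-ALCHI atomic queries into GQL. arXiv:2608.04945.

[8] C. Carvalho, V. Dalmau, A. Krokhin. CSP duality and trees of bounded pathwidth. Theor. Comput. Sci. 411(34–36):3188–3208, 2010.

[9] V. Dalmau. Linear Datalog and bounded path duality of relational structures. Log. Methods Comput. Sci. 1(1), 2005.

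[10] B. Larose, P. Tesson. Universal algebra and hardness results for constraint satisfaction problems. Theor. Comput. Sci. 410(18), 2009.

[11] C. Lutz, L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. arXiv:1904.12533.

[12] J. L. Reutter, M. Romero, M. Y. Vardi. Regular queries on graph databases. Theory Comput. Syst. 61(1), 2017.

[13] D. Zhuk. The existence of a near-unanimity function is decidable. Algebra Universalis 71(1):31–54, 2014.
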